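# Nuclear Norm Penalized Estimation of Interactive Fixed Effect Models with Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how heavy the errors can be in the nuclear norm penalized panel regression of Moon and Weidner (2016). The panel is linear and balanced, $N$ and $T$ are proportional, the factors are at least strong, their design condition holds, and the errors are i.i.d. and independent of the design. Their bias formula holds in all such designs if and only if the penalty dominates the sum of $N$ errors. The spectral norm of the errors plays no role. A finite first moment and mean zero give consistency for every nonrandom penalty of order $o(\sqrt{NT})$, including the tuning-free limit. For symmetric errors, the worst-case rate is that of an average of $N$ errors, and no data-driven penalty up to $\sqrt{NT}$ improves it. Under symmetric stable errors of index between one and two, the usual least squares refinement turns this consistent estimator into one with the bias of pooled OLS.

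## 1. Introduction

Nuclear norm penalization is a convex alternative to the least squares estimator of Bai (2009) for panel regressions with interactive fixed effects. Moon and Weidner (2016), henceforth MW, derive its asymptotic bias when the $N\times T$ error matrix $e$ has spectral norm of order $\sqrt N$ and the penalty $\psi$ satisfies $\sqrt N\ll\psi\ll\sqrt{NT}$. They suggest that the penalized estimator is consistent in more models than least squares, and that a few least squares iterations preserve this consistency.

For i.i.d. errors, their spectral bound essentially requires four moments. Under stable errors of index below two, $\|e\|$ exceeds even the singular values of strong factors, so no penalty in their range dominates it. We show that the estimator nevertheless works, and we find the point at which it stops working. We keep MW's linear baseline model and design condition, with i.i.d. errors independent of the design. Let $Z_N$ be the sum of $N$ errors.

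1. MW's bias formula holds in all admissible designs if and only if $Z_N/\psi\to_P0$ (Theorem 3).
2. For every nonrandom $\psi=o(\sqrt{NT})$, including the limit $\psi=0$, the estimator is as accurate as $Z_N/N$, up to the term $\psi/\sqrt{NT}$ (Theorem 4).
3. For symmetric errors, no data-driven $\psi\le\sqrt{NT}$ does better in all admissible designs. Under Cauchy errors, there are admissible designs in which every such choice is inconsistent (Theorem 5).
4. Under symmetric stable errors with a finite mean and infinite variance, one least squares iteration restores the full omitted variable bias (Theorem 6).

The closest later work is Moon and Weidner (2026), who introduce the estimator with $\psi=0$ and obtain the rate $\sqrt{\min(N,T)}$, and Beyhum and Gautier (2019), who study a square-root version. Both control the errors through their spectral norm, and the latter also require $\|e\|_F^2/NT$ to converge. They allow forms of dependence that we do not. Feng (2024) obtains robustness by changing the loss, whereas our results concern the squared loss.

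Two known facts suggest why the spectral norm is the wrong measure. First, an $\ell_1$ penalty on nuisance parameters acts like Huber's loss (She and Owen, 2011). Second, the large singular values of a heavy-tailed matrix come from a few entries and lie far above the bulk (Auffinger, Ben Arous and Péché, 2009; Belinschi, Dembo and Guionnet, 2009; Rebrova and Vershynin, 2018). The penalized estimator therefore absorbs outliers as additional factors. The difficulty is that their number diverges and their size is unbounded, so additive perturbation expansions fail. We use multiplicative perturbations instead.

## 2. Model and Estimators

The model is
$$Y=\beta\cdot X+\Gamma+e,\qquad \beta\cdot X=\sum_{k=1}^K\beta_kX_k,\qquad \operatorname{rank}(\Gamma)=R_0,$$
with fixed $K$ and $R_0\ge0$. Limits are taken as $N\to\infty$ with $N/T\to a\in(0,\infty)$.

*Notation.* Put $n=\sqrt{NT}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{Tr}(A'B)$. The $r$th largest singular value is $s_r(\cdot)$, and $M_A$ projects off the columns of $A$. The vectors $\bar u\in\mathbb R^N$ and $\bar v\in\mathbb R^T$ are the positive constant unit vectors. We write wpa1 for "with probability approaching one".

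For $\psi>0$, let $\widehat\beta(\psi)$ be any minimizer over $b$ of
$$\min_G\ \|Y-b\cdot X-G\|_F^2+2\psi\|G\|_* .$$
Let $\widehat\beta(0)$ be any minimizer of $\|Y-b\cdot X\|_*$. By MW's equation (4.2), in both cases $\widehat\beta(\psi)$ minimizes $\Phi_\psi(Y-b\cdot X)$, where
$$\Phi_\psi(A)=\max_{\|G\|\le1}\Big\{\langle G,A\rangle-\frac\psi2\|G\|_F^2\Big\}.\tag{2.1}$$

Let $\Gamma=U\Sigma V'$ be a compact singular value decomposition, and define[^1]
$$W_{NT,k\ell}=\frac{\langle M_UX_kM_V,X_\ell\rangle}{n^2},\qquad D_k=\frac{\langle UV',X_k\rangle}{n}.$$

[^1]: $D$ is MW's $D_{NT}$ when the Gram matrices of the loadings and factors are normalized to be diagonal.

**Assumption 1 (Errors).** *For each $N$ the $e_{it}$ are i.i.d. Their distribution may depend on $N$.*

**Assumption 2 (Design).** *The matrices $X_k$ and $\Gamma$ are nonrandom, and*

*(i) $\liminf s_{R_0}(\Gamma)/n>0$ if $R_0\ge1$;*

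*(ii) $\|X_k\|_F=O(n)$ and $W_{NT}\to W>0$;*

*(iii) $\limsup\|M_U[(W^{-1}D)\cdot X]M_V\|/n<1$.*

We call such a design *admissible*. Part (iii) is MW's condition (4.4). Part (i) is their strong factor condition, except that we also allow stronger factors. Regressors may have low or high rank. Random designs independent of $e$ are covered by conditioning. Finally, put
$$Z_N=\sum_{i=1}^Ne_{i1},\qquad \bar e_N=Z_N/N .$$

## 3. Asymptotics of the Nuclear Norm Penalized Estimator

### 3.1. The Bias Formula

**Theorem 3.** *Let Assumption 1 hold, and let $\psi>0$ be nonrandom with $\psi=o(n)$. Then*
$$\frac n\psi\big[\widehat\beta(\psi)-\beta\big]-W^{-1}D\to_P0\tag{3.1}$$
*holds in every admissible design if and only if $Z_N/\psi\to_P0$.*

For a fixed distribution with mean zero and finite positive variance, the condition is $\psi/\sqrt N\to\infty$. MW's lower limit on $\psi$ is therefore necessary, while their bound on $\|e\|$ is not.

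For symmetric $\alpha$-stable errors with $1<\alpha<2$, the condition is $\psi\gg N^{1/\alpha}$, although $\|e\|$ is of order $N^{2/\alpha}\gg n$. Formula (3.1) then holds while the estimated number of factors diverges.

The theorem also covers contamination. Suppose each standard normal error is replaced, with probability $o(1/N)$, by a draw from an arbitrary distribution. Then (3.1) holds for $\sqrt N\ll\psi\ll n$.

### 3.2. Small Penalties

Theorem 3 requires some knowledge of the tails in order to choose $\psi$. For consistency and rates this is unnecessary, because a penalty that is too small does no harm.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $r_N\in(0,1]$ satisfy $\bar e_N=o_P(r_N)$, and let $\psi\ge0$ be nonrandom with $\psi=o(nr_N)$. Then $\widehat\beta(\psi)-\beta=o_P(r_N)$.*

It follows that if $\bar e_N=O_P(\rho_N)$ and $\rho_N+\psi/n\to0$, then
$$\widehat\beta(\psi)-\beta=O_P(\rho_N+\psi/n).$$
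Any fixed error distribution with mean zero therefore gives consistency. Under symmetric $\alpha$-stable errors with $1<\alpha<2$, both $\psi=0$ and MW's choice $\psi\propto\sqrt N\log N$ give the rate $N^{1/\alpha-1}$.

### 3.3. Lower Bounds

**Theorem 5.** *Let Assumption 1 hold.*

*(a) Let $r_N\in(0,1]$. Suppose that in every admissible design with $K=R_0=1$ and a bounded regressor, some possibly data-dependent $\widehat\psi\in[0,n]$ gives $\widehat\beta(\widehat\psi)-\beta=o_P(r_N)$. Then $\bar e_N-\mu_N=o_P(r_N)$ for some constants $\mu_N$. For symmetric errors one can take $\mu_N=0$.*

*(b) Let $a\ne1$ and $\mathbb E\exp(\mathrm iy\,e_{it})=\exp(-|y|^\alpha)$ with $1\le\alpha<2$. Let $K=1$ and $\Gamma_{it}=\gamma$. Let $X$ be any nonrandom regressor with $\|X\|_F=O(n)$ whose entries have average at least $d>0$. For every $\epsilon>0$ and every sufficiently large fixed $\gamma$, there is $c>0$ such that*
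$$\liminf_N\ P\Big(\widehat\beta(\psi)-\beta\ge cN^{1/\alpha-1}\ \text{ for all }\psi\in[0,n]\Big)\ge1-\epsilon .$$
*If $\alpha>1$, any $\gamma\ge2$ will do.*

For symmetric errors, Theorems 4 and 5(a) match. A rate $o_P(r_N)$ is attainable in all admissible designs if and only if $\bar e_N$ attains it, and $\psi=0$ then attains it. In particular, for a fixed symmetric distribution, consistency in all admissible designs is possible exactly when the weak law of large numbers holds, that is, when $xP(|e_{it}|>x)\to0$.

The designs used for necessity in Theorems 3 and 5(a) have bounded $\Gamma_{it}$ whenever $\bar e_N\to_P0$. Otherwise they use growing factors, as Assumption 2(i) permits. Part (b) shows that Cauchy errors cause inconsistency with an ordinary strong factor, and with regressors of any rank.

## 4. Least Squares and Bias Corrected Estimators

Let $\widehat\beta^{\rm LS}(R)$ be the least squares estimator with $R$ factors. The iteration in MW's Section 4.3 takes a value $\tilde\beta$ and computes the leading $R$ principal components $\widehat\lambda,\widehat f$ of $Y-\tilde\beta\cdot X$. It then returns the coefficient $\tilde\beta^+$ from regressing $Y$ on the matrices $M_{\widehat\lambda}X_kM_{\widehat f}$.

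Put $\Omega_{k\ell}=\langle X_k,X_\ell\rangle/n^2$. The omitted variable bias of pooled OLS is
$$\delta^{\rm OLS}=\Omega^{-1}\big(\langle X_k,\Gamma\rangle/n^2\big)_{k\le K}.$$

**Theorem 6.** *Let the errors be i.i.d. symmetric $\alpha$-stable with $1<\alpha<2$. Let Assumption 2 hold with $\|\Gamma\|=O(n)$, and fix $R\ge1$.*

*(a) If $\tilde\beta=O_P(1)$, then $\tilde\beta^+=\beta+\delta^{\rm OLS}+o_P(1)$.*

*(b) If $\liminf\|\delta^{\rm OLS}\|>0$, then $\|\widehat\beta^{\rm LS}(R)-\beta\|\ge\|\delta^{\rm OLS}\|/2$ wpa1.*

The penalized estimator is thus consistent in models where least squares is not, as MW anticipated. However, when $\delta^{\rm OLS}$ does not vanish, any fixed positive number of iterations destroys that consistency, even if $R_0$ is known.

## 5. Scope of the Results

The lower bounds concern the penalized least squares family. They do not rule out faster rates for robust losses. The proofs use exchangeability, and we do not treat dependent errors, predetermined regressors or the nonlinear models of MW's Section 2.

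## Appendix A. Auxiliary Results

For $A=\sum_{s_r>0}s_ru_rv_r'$, define
$$C_\psi(A)=\sum_{s_r>0}\min(s_r/\psi,1)\,u_rv_r',$$
with all weights equal to one if $\psi=0$. This matrix attains the maximum in (2.1) and is a subgradient of $\Phi_\psi$ at $A$. The function $\Phi_\psi$ is 1-Lipschitz in nuclear norm, is additive over orthogonal blocks, and satisfies $\Phi_\psi(A)=\sigma\Phi_{\psi/\sigma}(A/\sigma)$. The map $C_1$ is the projection onto the spectral unit ball, so it is 1-Lipschitz in Frobenius norm.

The *dilation* of $A$ is $\mathcal A=\begin{pmatrix}0&A\\A'&0\end{pmatrix}$. The dilation of $C_\psi(A)$ is $\phi(\mathcal A)$, where $\phi(x)=\operatorname{sign}(x)\min(|x|/\psi,1)$ and $\phi(0)=0$.

The first lemma extends to $C_\psi$ a type of bound proved by Li (1997) for the polar factor. It does not depend on the size of $A$.

**Lemma 7.** *If $\delta=\|S_1-I\|_F+\|S_2-I\|_F\le1/2$, then $\|C_\psi(S_1AS_2')-C_\psi(A)\|_F\le5\delta$ for all $A$ and $\psi\ge0$.*

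*Proof.* We have
$$|\phi(x)-\phi(y)|\max(|x|,|y|)\le2|x-y|.$$
For opposite signs this follows from $|\phi|\le1$, and for equal signs from concavity of $\phi$ on $[0,\infty)$.

Put $S=\operatorname{diag}(S_1,S_2)$ and $\mathcal B=S\mathcal AS'$. Then $\mathcal B-\mathcal A=\mathcal B(I-S'^{-1})+(S-I)\mathcal A$. For unit eigenvectors with $\mathcal Bp=xp$ and $\mathcal Aq=yq$, this gives
$$|p'[\phi(\mathcal B)-\phi(\mathcal A)]q|=|\phi(x)-\phi(y)|\,|p'q|\le2|p'(I-S'^{-1})q|+2|p'(S-I)q|.$$
Summing squares over two eigenbases yields $\|\phi(\mathcal B)-\phi(\mathcal A)\|_F\le6\delta$. Divide by $\sqrt2$. ∎

Call a random matrix *exchangeable* if its distribution is invariant under row and column permutations. Put
$$\omega(J)=\frac{\|J'\bar u\|^2}{T-1}+\frac{\|J\bar v\|^2}{N-1}+\frac{\|J\|_F^2}{(N-1)(T-1)} .$$

**Lemma 8.** *Let $J$ be exchangeable with $\|J\|\le1$. Let $B,H$ be nonrandom $N\times T$ matrices with bounded Frobenius norms.*

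*(a) We have*
$$\mathbb E\langle J,H\rangle^2\le(\bar u'H\bar v)^2\,\mathbb E(\bar u'J\bar v)^2+\|H\|_F^2\,\mathbb E\,\omega(J),$$
*and $\omega(J)=O(1/N)$. In particular, $\bar u'J\bar v\to_P0$ implies $\langle J,H\rangle\to_P0$.*

*(b) If $\bar u'J=0$, then $\|B'JH'\|_F$ and $\langle JB'J,H\rangle$ are $O_P(N^{-1/2})$.*

*Proof.* (a) A uniform permutation matrix $\Pi$ satisfies
$$\mathbb E[\Pi xy'\Pi']=(\bar u'x)(\bar u'y)\bar u\bar u'+\frac{x'M_{\bar u}y}{N-1}M_{\bar u}.\tag{A.1}$$
Apply this to rows and to columns.

(b) By (a), $\mathbb E(x'Jy)^2=O(1/N)\|x\|^2\|y\|^2$ uniformly in $x,y$. Expanding $B$ and $H$ in singular vectors gives $\mathbb E\|B'JH'\|_F^2=O(1/N)$.

Put $F_1=JB'$ and $F_2=JH'$, so that $\zeta:=\langle JB'J,H\rangle=\operatorname{Tr}(F_1F_2)$. The columns of $F_1$ and $F_2$ sum to zero. Hence the average of $\zeta$ over row permutations of $J$ is
$$\frac{\langle F_1,F_2\rangle-\langle F_1\bar u,F_2\bar u\rangle}{N-1}=O(1/N).$$

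The spectral gap of random transpositions (Diaconis and Shahshahani, 1981) bounds the variance of any function of a uniform permutation by $(2N)^{-1}\sum_{i<j}\mathbb E\,\zeta_{ij}^2$. Here $\zeta_{ij}$ is the change caused by the transposition $(i\,j)$. That transposition is $I-zz'$, where $z$ is a difference of two coordinate vectors, so
$$\zeta_{ij}=-z'(F_1F_2+F_2F_1)z+(z'F_1z)(z'F_2z).$$

For any square $F$ we have $\sum_{i<j}(z'Fz)^2\le4N\|F\|_F^2$, and $\mathbb E\|F_1F_2+F_2F_1\|_F^2=O(1/N)$. Moreover $|z'F_2z|\le2\|H\|$, and
$$\sum_{i<j}\mathbb E(z'F_1z)^2=O(1/N)\sum_{i<j}\|B'z\|^2=O(1).$$
Thus $\sum_{i<j}\mathbb E\zeta_{ij}^2=O(1)$, and $\mathbb E\zeta^2=O(1/N)$. ∎

The next lemma links the column sum $Z_N$ to the singular values of $e$.

**Lemma 9.** *Let Assumption 1 hold, let $\sigma=\sigma_N>0$ be nonrandom, and put $E=e/\sigma$.*

*(a) Suppose $Z_N/\sigma\to_P0$. Then there is a sequence $\epsilon_N\downarrow0$ with the following property. If $P$ and $Q$ project onto the left and right singular vectors of $E$ with singular values above $\epsilon_N$, then*
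$$\sup_{\|u\|=1}\mathbb E\|Pu\|^2+\sup_{\|v\|=1}\mathbb E\|Qv\|^2=o(\epsilon_N^2).$$

*(b) Suppose that, for every $\epsilon>0$, the matrix $E$ has $o_P(N)$ singular values above $\epsilon$. Then $(Z_N-\operatorname{median}Z_N)/\sigma\to_P0$.*

*Proof.* (a) Let $p=P(|E_{11}|>1)$, and let $m_j=\mathbb E[E_{11}^j1\{|E_{11}|\le1\}]$. The degenerate convergence criterion for i.i.d. arrays (Gnedenko and Kolmogorov, 1954) states that $Z_N/\sigma\to_P0$ if and only if $Np$, $Nm_1$ and $Nm_2$ all tend to zero.

For a unit vector $u$, put $w_i=u_i1\{\max_t|E_{it}|\le1\}$. By independence of the rows,
$$\mathbb E\|u-w\|^2\le Tp\to0,\qquad \mathbb E\|E'w\|^2\le T(m_2+Nm_1^2)\to0 .$$
Now use $\|Pu\|\le\|u-w\|+\|E'w\|/\epsilon_N$, with $\epsilon_N$ decreasing slowly enough. The argument for $Q$ is the same.

(b) Let $\tilde E$ be $E$ minus an independent copy. By Weyl's inequality it also satisfies the hypothesis. Denote its columns by $\xi_t$, and put
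$$G_t=\Big(I+\sum_{s\ne t}\xi_s\xi_s'\Big)^{-1},\qquad q_t=\xi_t'G_t\xi_t .$$
The Sherman–Morrison formula gives
$$\sum_t\frac{q_t}{1+q_t}=\sum_r\frac{s_r(\tilde E)^2}{1+s_r(\tilde E)^2}.$$
The right side has expectation $o(N)$, so $q_1\to_P0$.

The right side also bounds $\operatorname{Tr}(I-G_1)$. Sign and permutation symmetry therefore give $\mathbb E(I-G_1)=o(1)I$. Since $I-G_1$ is positive semidefinite and independent of $\xi_1$, Markov's inequality gives $q_1\ge\|\xi_1\|^2/2$ wpa1. Hence $\|\xi_1\|\to_P0$.

Given their absolute values, the entries of $\xi_1$ have a sum with mean zero and variance $\|\xi_1\|^2$. That sum therefore tends to zero in probability. The weak symmetrization inequality completes the proof. ∎

We now remove both the factors and the large singular values of the errors from the objective. Let $\sigma,E,P,Q,\epsilon_N$ be as in Lemma 9(a), and define
$$L=\Gamma/\sigma,\qquad H=-h\cdot X/n,\qquad E_0=M_{\bar u}(I-P)E,$$
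$$H_0=M_UHM_V,\qquad H_1=(I-P)H_0(I-Q).$$
Note that $\|E_0\|\le\epsilon_N$. For $\tau\in[0,1]$, write $\Delta(A,F)=\Phi_\tau(A+F)-\Phi_\tau(A)$. When $\tau=\psi/\sigma$, the vector $\widehat h=n[\widehat\beta(\psi)-\beta]/\sigma$ minimizes the convex function $h\mapsto\Delta(E+L,H)$.

**Lemma 10.** *Let Assumptions 1 and 2 hold, with $\sigma=o(n)$ and $Z_N/\sigma\to_P0$. Let $\tau=\tau_N\in[0,1]$ be nonrandom. Uniformly over bounded sets of $h$,*
$$\Delta(E+L,H)=-h'D+\Delta(E_0,H_1)+o_P(1),\tag{A.2}$$
$$\|H_1-H_0\|_F=o_P(1),\qquad \langle C_\tau(E_0),H_1\rangle=o_P(1).\tag{A.3}$$

*Proof.* Uniformity is automatic below, because $H$ is a bounded combination of $K$ nonrandom matrices. By Lemma 9(a), $\|PF\|_F$ and $\|FQ\|_F$ are $o_P(\epsilon_N)$ for nonrandom $F$ of bounded Frobenius norm. This gives the first part of (A.3). For the second, apply Lemma 8(a) to $J=(I-P)C_\tau(E_0)(I-Q)$, which satisfies $|\bar u'J\bar v|\le\|P\bar u\|$.

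Two operations change $\Delta(A,H)$ by only $o_P(1)$. The first is changing either argument by $o_P(1)$ in nuclear norm. The second is replacing $A$ by $S_1AS_2'$ with $\|S_j-I\|_F=o_P(1)$. To verify the second, put $H^*=S_1^{-1}HS_2'^{-1}$, so that $\|H^*-H\|_*=o_P(1)$. By Lemma 7,
$$\Delta(S_1AS_2',H)=\int_0^1\big\langle C_\tau\big(S_1(A+sH^*)S_2'\big),H\big\rangle\,ds=\Delta(A,H^*)+o_P(1).$$

*Step 1: separating the factors from the outliers.* Put $\tilde U=(I-P)U[U'(I-P)U]^{-1/2}$, and define $\tilde V$ similarly. These matrices are within $o_P(1)$ of $U$ and $V$. Set
$$B_1=PE+\tilde U(\Sigma/\sigma)\tilde V',\qquad E_1=M_{\tilde U}(I-P)EM_{\tilde V},\qquad A=B_1+E_1 .$$
With $S_1=I+(U-\tilde U)\tilde U'$ and $S_2=I+(V-\tilde V)\tilde V'$, we have $S_1AS_2'=PE+L+E_1$. The matrices $E_1$, $E_0$ and $(I-P)E$ differ by matrices of bounded rank and spectral norm $O(\epsilon_N)$. Hence $\Delta(E+L,H)=\Delta(A,H)+o_P(1)$.

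*Step 2: block elimination.* Partition matrices according to the column and row spaces of $B_1$ and their orthogonal complements. Then $A=\operatorname{diag}(B_1,E_1)$, and $H$ has blocks $H_{jl}$. Since $s_{R_0}(L)\to\infty$,
$$\|B_1^{-1}(H_{11},H_{12})\|_F\le\|PH\|_F/\epsilon_N+\|H\|_F/s_{R_0}(L)=o_P(1).$$
The same holds for $H_{11}B_1^{-1}$ and $H_{21}B_1^{-1}$.

Put $A_1=\operatorname{diag}(B_1,E_1+H_{22})$ and $\Theta=H_{21}(B_1+H_{11})^{-1}H_{12}$. Then $\|\Theta\|_*=o_P(1)$, and
$$A_2:=A+H+\operatorname{diag}(0,\Theta)=\begin{pmatrix}I&0\\H_{21}(B_1+H_{11})^{-1}&I\end{pmatrix}A_1\begin{pmatrix}I+B_1^{-1}H_{11}&B_1^{-1}H_{12}\\0&I\end{pmatrix}.$$
Lemma 7 gives $\|C_\tau(A_2)-C_\tau(A_1)\|_F=o_P(1)$. Also $\|A_2-A_1\|_F=O_P(1)$. The subgradient inequalities at $A_1$ and $A_2$ therefore yield
$$\Phi_\tau(A_2)=\Phi_\tau(A_1)+\langle C_\tau(A_1),A_2-A_1\rangle+o_P(1).$$
For large $N$ it follows that
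$$\Delta(A,H)=\langle C_\tau(PE)+\tilde U\tilde V',H\rangle+\Delta(E_1,H_{22})+o_P(1).$$

*Step 3: collecting terms.* Lemma 8(a) gives $\langle C_\tau(PE),H\rangle=o_P(1)$, because $|\bar u'C_\tau(PE)\bar v|\le\|P\bar u\|$. Next, $\langle\tilde U\tilde V',H\rangle=-h'D+o_P(1)$. Finally, viewed as $N\times T$ matrices, $E_1-E_0$ and $H_{22}-H_1$ are $o_P(1)$ in nuclear norm. ∎

The lower bounds use a constant factor.

**Lemma 11.** *Let Assumption 1 hold. Let $A=e+\gamma_Nn\bar u\bar v'+F$, with $\gamma_N\ge2$ and $F$ nonrandom. Let $P_s$ project onto the left singular vectors of $A$ with singular values above $s$.*

*(a) If $\bar e_N/\gamma_N\to_P0$ and $\|F\|=o(n)$, then $\bar u'P_sC_\psi(A)\bar v\to_P1$ and $\|(I-P_s)\bar u\|\to_P0$, uniformly in $s,\psi\in[0,n]$.*

*(b) If $F=0$ and $H$ is nonrandom with bounded Frobenius norm, then uniformly in $s,\psi\ge0$,*
$$\langle P_sC_\psi(A),H\rangle=(\bar u'H\bar v)\,\bar u'P_sC_\psi(A)\bar v+o_P(1).$$

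*Proof.* (a) Put $x=(\bar u',\bar v')'/\sqrt2$. Apply Lemma 9(a) with $\sigma=\gamma_Nn$, and put $\tilde x=\operatorname{diag}(I-P,I-Q)x$. Then
$$\|\tilde x-x\|=o_P(1),\qquad \|\mathcal A\tilde x-\sigma\tilde x\|=o_P(\sigma).$$
So the spectral measure of $\mathcal A$ at $x$ gives mass $1-o_P(1)$ to $(n,\infty)$. The quantity $\bar u'P_sC_\psi(A)\bar v$ is the integral of $\phi(y)1\{|y|>s\}$ against this measure. The integrand is bounded by one in absolute value and equals one on $(n,\infty)$. This proves the first claim. The second follows because the same quantity is at most $\|P_s\bar u\|$.

(b) By linearity we may assume $\bar u'H\bar v=0$. The matrix $P_sC_\psi(A)$ is a convex combination of zero and the partial sums $O_k=\sum_{r\le k}u_rv_r'$. Since $A$ is exchangeable, we may condition on $A$ and permute its rows and columns at random. Lemma 8(a) then bounds the second moment of $\langle O_l-O_k,H\rangle$ by $\|H\|_F^2\,\omega(O_l-O_k)$.

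The function $\omega(O_l-O_k)$ is additive over the indices $k<r\le l$, with total $O(1/N)$. Each partial sum is a sum of $O(\log N)$ dyadic blocks, at most one from each level. Cauchy–Schwarz therefore gives $\mathbb E\max_k\langle O_k,H\rangle^2=O(\log^2N/N)$. ∎

## Appendix B. Proofs of the Theorems

For the lower bounds, fix nonrandom $\gamma_N\ge2$ with $\bar e_N/\gamma_N\to_P0$, taking $\gamma_N=2$ if $\bar e_N\to_P0$. Let $u$ and $v$ belong to the discrete cosine bases of $\bar u^\perp$ and $\bar v^\perp$, whose entries are $O(N^{-1/2})$. For $\theta\in(0,1)$, consider
$$\Gamma=\gamma_Nn\,\bar u\bar v',\qquad X=n(\theta\bar u\bar v'\pm uv').\tag{B.1}$$
The regressor is bounded, $W=1$ and $D=\theta$. The left side of Assumption 2(iii) equals $\theta$, so these designs are admissible.

### B.1. Proof of Theorem 3

*Sufficiency.* Apply Lemma 10 with $\sigma=\psi$ and $\tau=1$. By Assumption 2(iii), on a small fixed ball around $W_{NT}^{-1}D$ we have $\|E_0+H_1\|\le1$ for large $N$. On the spectral unit ball, $\Phi_1=\|\cdot\|_F^2/2$. Equations (A.2) and (A.3) thus give
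$$\Delta(E+L,H)=-h'D+\tfrac12h'W_{NT}h+o_P(1),$$
uniformly on the ball. By convexity, $\widehat h-W_{NT}^{-1}D\to_P0$.

*Necessity.* Use the designs (B.1). Put $A=(e+\Gamma)/\psi-\theta^2\bar u\bar v'$, and define $C=C_1(A)$ and $C_\pm=C_1(A\pm\theta uv')$. Choose $v$ to be the basis vector that maximizes $\mathbb E\|Cv\|^2$.

By (3.1), $\widehat h\to_P\theta$ for either sign in (B.1). The first-order condition and the Lipschitz property of $C_1$ give
$$\langle C_\mp,\theta\bar u\bar v'\pm uv'\rangle\to_P0 .$$
Lemma 11(a) gives $\bar u'C_\pm\bar v\to_P1$. Hence $u'C_\pm v\to_P\pm\theta$.

Each of $C_+-C$ and $C-C_-$ has Frobenius norm at most $\theta$, and their inner products with $uv'$ sum to $2\theta+o_P(1)$. Both must therefore be within $o_P(1)$ of $\theta uv'$. Since $\|C_\pm v\|\le1$, we obtain $\|Cv\pm\theta u\|^2\le1+o_P(1)$. Averaging over the two signs gives $\|Cv\|^2\le1-\theta^2+o_P(1)$. By the choice of $v$,
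$$\mathbb E\|C\|_F^2\le1+T\big(1-\theta^2+o(1)\big).$$
Interlacing gives $\|C_1(e/\psi)\|_F^2\le\|C\|_F^2+1$. Letting $\theta\uparrow1$ shows that $\mathbb E\|C_1(e/\psi)\|_F^2=o(N)$. By Lemma 9(b), $(Z_N-N\mu_N)/\psi\to_P0$ for some constants $\mu_N$.

Now take the admissible design $X_{it}=1$, $\Gamma=0$. The sufficiency part, applied to the errors $e_{it}-\mu_N$, gives $\widehat\beta(\psi)-\beta-\mu_N=o_P(\psi/n)$. The hypothesis gives $\widehat\beta(\psi)-\beta=o_P(\psi/n)$. Hence $N\mu_N/\psi\to0$, and $Z_N/\psi\to_P0$. ∎

### B.2. Proof of Theorem 4

Multiplying $r_N$ by a slowly vanishing sequence preserves the hypotheses, so we may assume $r_N\to0$. Apply Lemma 10 with $\sigma=nr_N$ and $\tau=\psi/\sigma\to0$. We claim that, for nonrandom $B$ with $\|B\|_F=O(1)$ and $\limsup\|B\|<1$,
$$\Delta(E_0,H_1)\ge\langle B,H_0\rangle-o_P(1)\tag{B.2}$$
uniformly over bounded $h$.

Put $J=C_\tau(E_0)$. It is exchangeable and satisfies $\bar u'J=0$. We move $J$ by a Möbius transformation of the unit ball (Harris, 1974):
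$$J_1=J(I+B'J)^{-1},\qquad G=B+(I-BB')^{1/2}J_1(I-B'B)^{1/2}.$$
Then $\|G\|\le1$, because $I-G'G=S'(I-J'J)S$ with $S=(I+B'J)^{-1}(I-B'B)^{1/2}$. We also have
$$J_1=J-JB'J+JB'JB'J(I+B'J)^{-1}.\tag{B.3}$$
The last term has nuclear norm $O(1)$, and so do $I-(I-BB')^{1/2}$ and $I-(I-B'B)^{1/2}$. Therefore
$$G-J=B-JB'J+\mathrm{Rem},\qquad \|\mathrm{Rem}\|_*=O(1),\qquad \|G-J\|_F=O(1).$$

Using $G$ in (2.1), and putting $E_+=E_0-\tau J$, we obtain
$$\Delta(E_0,H_1)\ge\langle G,H_1\rangle+\langle G-J,E_+\rangle-\tfrac\tau2\|G-J\|_F^2 .$$
The matrix $E_+$ is $E_0$ with soft-thresholded singular values. Hence $JE_+'J=E_+$, which gives $\langle B-JB'J,E_+\rangle=0$. Since $\|E_+\|\le\epsilon_N$, the last two terms are $O(\epsilon_N+\tau)$.

By (A.3) and Lemma 8(a), $\langle G,H_1\rangle=\langle G,H_0\rangle+o_P(1)$. Moreover,
$$\langle G,H_0\rangle=\langle B,H_0\rangle+\langle J_1,H^*\rangle,\qquad H^*=(I-BB')^{1/2}H_0(I-B'B)^{1/2},$$
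and $H^*$ is nonrandom. By Lemma 8, each of the three terms in (B.3) has inner product $o_P(1)$ with $H^*$. For the third, its Frobenius norm is $O(\|B'JB'\|_F)$. This proves (B.2).

Now take $B=-M_U(h^*\cdot X)M_V/n$ with $h^*=W_{NT}^{-1}(D\pm\eta\iota_k)$, where $\iota_k$ is a coordinate vector. Assumption 2(iii) allows this for a small fixed $\eta>0$. Then $\langle B,H_0\rangle=h'D\pm\eta h_k$. Combining the $2K$ choices with (A.2) gives
$$\Delta(E+L,H)\ge\eta\max_k|h_k|-o_P(1)$$
uniformly over bounded $h$. The left side is convex and vanishes at $h=0$, so $\widehat h\to_P0$. ∎

### B.3. Proof of Theorem 5

In this proof put $A=\Gamma+e$, $H=X/n$ and $\widehat h=n[\widehat\beta(\psi)-\beta]$. Let $P_s$ be as in Lemma 11, and put $\kappa=\|A^\dagger P_sH\|_F$. We first show that, for $h>0$ with $h\kappa\le1/2$ and for every $\psi\ge0$,
$$\widehat h\,\langle C_\psi(A),H\rangle\ge h\Big\{\langle P_sC_\psi(A),H\rangle-\|(I-P_s)H\|_*-5h\kappa\|H\|_F\Big\}.\tag{B.4}$$
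By convexity and optimality, the left side is at least $\Phi_\psi(A)-\Phi_\psi(A-hH)$. Replacing $H$ by $P_sH$ in this difference costs at most $h\|(I-P_s)H\|_*$. Since $A-hP_sH=A(I-hA^\dagger P_sH)$, Lemma 7 and the subgradient inequality at that point give (B.4).

*(a)* Use (B.1) with the plus sign. Fix $\epsilon\in(0,1)$ and $\eta\in(0,1/3)$, and put $s=\epsilon nr_N$ and $h=\eta s$. We have $\|H\|_F\le\sqrt2$, $\|H\|_*\le2$ and $\kappa\le\sqrt2/s$. By (B.4) and Lemma 11, uniformly in $\psi\le n$,
$$2|\widehat h|\ge\eta s\big\{\theta-\|(I-P_s)u\|-10\eta-o_P(1)\big\}.$$
At $\psi=\widehat\psi$ the left side is $o_P(s)$. The projection $P_s$ depends on neither $\theta$ nor $\eta$. Letting $\theta\uparrow1$ and $\eta\downarrow0$ gives $\|P_su\|\to_P0$.

By (A.1), $\mathbb E\|P_su\|^2\ge(\mathbb E\operatorname{rank}P_s-1)/(N-1)$. So $A$, and by interlacing also $e$, has $o_P(N)$ singular values above $\epsilon nr_N$. Lemma 9(b) finishes the proof.

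*(b)* After transposing if necessary, assume $a<1$. For large $N$, the matrix $A$ has full row rank almost surely. Take $s=0$, so that $P_s=I$. We show that
$$\kappa=O_P(N^{-1/\alpha}).\tag{B.5}$$
By (A.1), the average of $\kappa^2$ over row permutations of $A$ is at most
$$\|H\|_F^2\Big\{\frac{\operatorname{Tr}(AA')^{-1}}{N-1}+\|A^\dagger\bar u\|^2\Big\}.\tag{B.6}$$

For the first term we use distances between rows, as in Tao and Vu (2010) and, for heavy tails, Bordenave, Caputo and Chafaï (2011). We have $\operatorname{Tr}(AA')^{-1}=\sum_id_i^{-2}$, where $d_i$ is the distance of row $i$ from the span of the other rows.

Condition on the other rows. Let $z$ be a standard Gaussian vector on the orthogonal complement of their span, which has dimension $T-N+1$. Taking characteristic functions gives
$$\mathbb E\exp(-y^2d_i^2/2)\le\mathbb E\exp(-y^\alpha\|z\|_\alpha^\alpha),\qquad y>0,$$
where $\|\cdot\|_p$ is the $\ell^p$ norm. Integrating against $y\,dy$ yields $\mathbb E\,d_i^{-2}\le c_\alpha\mathbb E\|z\|_\alpha^{-2}$.

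Define $\vartheta$ by $1/2=\vartheta/\alpha+(1-\vartheta)/4$. Hölder's inequality gives
$$\|z\|_\alpha^{-2}\le\|z\|_4^{2(1-\vartheta)/\vartheta}\|z\|_2^{-2/\vartheta}.$$
The coordinates of $z$ have variance at most one, so $\mathbb E\|z\|_4^p=O(N^{p/4})$ for each $p>0$. Also $\|z\|_2^2$ is chi-squared with degrees of freedom of order $N$. Cauchy–Schwarz now gives $\mathbb E\,d_i^{-2}=O(N^{-2/\alpha})$.

For the second term in (B.6), let $\Pi_e$ project onto the kernel of $e$. The vector $w=\Pi_e\bar v/(\gamma n\|\Pi_e\bar v\|^2)$ solves $Aw=\bar u$. Under random sign changes of the columns of $e$, the quantity $\|\Pi_e\bar v\|^2$ has mean $1-N/T$ and variance at most $2/T$. Hence $\|A^\dagger\bar u\|\le\|w\|=O_P(1/N)$. Since $\alpha\ge1$, this proves (B.5).

Consider the event $\{\inf_{\psi\le n}\bar u'C_\psi(A)\bar v\ge3/4\}$. If $\alpha>1$, it holds wpa1 for every $\gamma\ge2$, by Lemma 11(a). If $\alpha=1$, it holds wpa1 along every sequence $\gamma_N\to\infty$. By a diagonal argument, its probability then has lower limit at least $1-\epsilon/2$ for each sufficiently large fixed $\gamma$.

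On this event, outside a set of vanishing probability, Lemma 11(b) gives $\langle C_\psi(A),H\rangle\ge d/2$ for all $\psi\le n$. Take $h=c'N^{1/\alpha}$. By (B.5), for small $c'>0$ we have $h\kappa\le1/2$ and $5h\kappa\|H\|_F\le d/4$ with asymptotic probability at least $1-\epsilon/2$. Then (B.4) gives $\widehat h\ge h/2$ for all $\psi\le n$. ∎

### B.4. Proof of Theorem 6

Put $\varrho=n^{2/\alpha}$, so that $n\ll\varrho\ll n^2$. By Theorem 2 and Corollary 2 of Auffinger, Ben Arous and Péché (2009), the largest points $s_r(e)^2/\varrho^2$ converge to those of a Poisson process with intensity proportional to $x^{-1-\alpha/2}$. Thus $\|e\|=O_P(\varrho)$, and the gap $g=s_R(e)^2-s_{R+1}(e)^2$ satisfies $\varrho^2/g=O_P(1)$. Also $\|e\|_F=O_P(\varrho)$, since $e_{it}^2$ has tail index $\alpha/2<1$.

Let $A_{(R)}$ denote the rank-$R$ truncation of $A$, and put $f(A)=\|A_{(R)}\|_F^2$. This function is convex, with subgradient $2A_{(R)}$. Let $P,Q$ now project onto the leading $R$ left and right singular vectors of $e$. All bounds below are uniform over linear combinations $F$ of $\Gamma,X_1,\dots,X_K$ with bounded coefficients.

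Sign and permutation symmetry give $\mathbb EP=(R/N)I$ and $\mathbb EQ=(R/T)I$. They also show that the entries of $e_{(R)}/\|e\|$, and those of $e/\|e\|_F$, are uncorrelated with variances $O(n^{-2})$. Hence
$$\|PF\|_F+\|FQ\|_F=o_P(n),\qquad |\langle e_{(R)},F\rangle|+|\langle e,F\rangle|=O_P(\varrho)=o_P(n^2).\tag{B.7}$$

The matrix $\Xi=eF'+Fe'+FF'$ therefore satisfies $\|\Xi\|=o_P(g)$ and $\|\Xi P\|_F=o_P(\varrho n)$. For a projection $\tilde P$ of rank $R$, put $x^2=R-\operatorname{Tr}(P\tilde P)$. Splitting $\tilde P-P$ into blocks along $P$ gives
$$\operatorname{Tr}[(ee'+\Xi)(\tilde P-P)]\le-(g-2\|\Xi\|)x^2+2\|\Xi P\|_F\,x .$$
So the leading left projection of $e+F$ is within $o_P(1)$ of $P$, and the same argument applies on the right. The display also gives
$$f(e+F)=\|P(e+F)\|_F^2+o_P(n^2)=f(e)+o_P(n^2).\tag{B.8}$$
Comparing $F$ with $F\pm X_k$ and using convexity, we obtain $\langle(e+F)_{(R)},X_k\rangle=o_P(n^2)$.

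*(a)* Take $F=\Gamma-(\tilde\beta-\beta)\cdot X$. By (B.7) and the closeness of the projections, the matrix $\widehat W$ with entries $\langle M_{\widehat\lambda}X_kM_{\widehat f},X_\ell\rangle/n^2$ equals $\Omega+o_P(1)$. Also $\Omega\ge W_{NT}$. Therefore
$$\tilde\beta^+-\tilde\beta=\widehat W^{-1}\Big(\frac{\langle X_k,\,e+F-(e+F)_{(R)}\rangle}{n^2}\Big)_{k\le K}=\delta^{\rm OLS}-(\tilde\beta-\beta)+o_P(1).$$

*(b)* At $b=\beta+\delta$, the profile least squares objective is $[\|e+F\|_F^2-f(e+F)]/n^2$ with $F=\Gamma-\delta\cdot X$. By (B.7) and (B.8), up to a term free of $\delta$, it equals
$$(\delta-\delta^{\rm OLS})'\Omega(\delta-\delta^{\rm OLS})+o_P(1)$$
uniformly on bounded sets. Its value at $\delta^{\rm OLS}$ is thus, wpa1, below every value on $\{\|\delta\|\le\|\delta^{\rm OLS}\|/2\}$. ∎
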